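# A Universal Law for the Feature Error Measure and Its Critical Exponent 8/9

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive feature program explains the generalization of a network by the quality of its learned features, quantified by the feature error measure (FEM). The FEM is known to decrease in several solvable models. We prove a law that holds for every parameterization of the features. Along gradient flow, the time-averaged generalization error and the time-averaged FEM, at a threshold of order $1/t$, agree up to universal constants. With noisy data, the error includes the generalization gap and the variance term is the noise that the features actually capture. As a consequence, the FEM can rise substantially above its earlier averages only through its variance term.

The law has a sharp range. In the population dynamics, the risk and the FEM have the same polynomial rates for all exponents below $8/9$, and this fails for every exponent above $8/9$. We apply the law to deep ReLU networks, to two-layer networks of any width, and to random features with trainable weights.

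## 1 Introduction

Neural networks often generalize better than methods whose representation is chosen in advance. The usual explanation is that training produces features suited to the target. To make this a theory, one needs a measure of feature quality and a theorem relating it to the error of the trained network.

For fixed features, both are available. The error of gradient descent is governed by the spectrum of the kernel and the expansion of the target in its eigenfunctions (Yao et al., 2007). This covers wide networks in the neural tangent kernel regime (Jacot et al., 2018), where the features do not move.

A second line of work treats moving features by solving particular models. Examples include one gradient step on a hidden layer (Ba et al., 2022), diagonal networks (Woodworth et al., 2020), and Gaussian index models (Bietti et al., 2023). Each analysis uses the special structure of its model.

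This leaves a basic question: *which relations between feature quality and generalization hold for every architecture?*

### 1.1 Adaptive Feature Program

We use the framework of Zhang et al. (2024) and Li and Lin (2025). Let $H=L^2(\mu)$ and let $f^*\in H$ be the target. A feature map is a compact operator $\Phi_\theta$ from a Hilbert space of coefficients into $H$, and the predictor is $f=\Phi_\theta\beta$. For a loss $\mathcal L$, training follows

$$
\dot\theta_t=-\nabla_\theta\mathcal L,\qquad \dot\beta_t=-\nabla_\beta\mathcal L,\qquad \beta_0=0. \tag{1}
$$

The map $\theta\mapsto\Phi_\theta$ is arbitrary. In particular, it may describe the last hidden layer of a convolutional network or a transformer.

### 1.2 Feature Error Measure

Let $(\lambda_j,e_j)$ be the nonzero eigenpairs of the kernel $K=\Phi\Phi^*$. Let $P_\delta$ project onto the span of the $e_j$ with $\lambda_j\ge\delta$. The FEM of Li and Lin (2025) is

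$$
\mathcal E(\delta,\epsilon^2;\Phi,f^*)=B(\delta)+\epsilon^2\,\#\{j:\lambda_j\ge\delta\},
\qquad B(\delta)=\|P_\delta^\perp f^*\|^2 .
$$

The bias term $B$ combines their projection error and their bias. The tuned measure is $\mathcal E^*=\inf_\delta\mathcal E$. We also use the effective dimension

$$
\mathcal N(\delta)=\sum_j\min(1,\lambda_j/\delta)\ \ge\ \#\{j:\lambda_j\ge\delta\}.
$$

For a fixed kernel, gradient flow at time $t$ resembles a spectral cutoff at $\delta\asymp1/t$. This motivates the FEM, but the argument does not apply to moving features. The coefficient $\beta_t$ was accumulated under earlier kernels, whose eigenfunctions may be unrelated to the current ones.

### 1.3 Sequence Models and the Empirical Loss

We observe $z=f^*+\xi$. Up to an additive constant, the loss is

$$
\mathcal L(f)=\tfrac12\|f-f^*\|^2-\langle\xi,f-f^*\rangle .
$$

This covers three settings.

- In the *population dynamics*, $\xi=0$.
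- In the *sequence model*, $\xi$ has independent $N(0,\epsilon^2)$ coordinates in an orthonormal basis, with $\epsilon^2=\sigma^2/n$.
- For the *empirical loss*, $H=\mathbb R^n$ with $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, and $\xi$ is the vector of label noise. Errors are then measured at the design points. Gaussian label noise makes this a sequence model in $H$.

### 1.4 Goal of the Paper

Li and Lin (2025) show that the FEM decreases in diagonal, single-index and rotation-invariant multi-index models, and present this as evidence for the program. Our goal is the general statement behind that evidence.

We show that the FEM curve and the learning curve are equivalent in every adaptive feature model (Theorems 2.1 and 2.3). We identify $8/9$ as the exponent at which the equivalence breaks down (Theorem 2.2). Literal monotonicity is false in general (Proposition 2.5), but an averaged form always holds for the bias term. Section 3 gives consequences for neural networks.

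### 1.5 Notation

We write $\Phi_t$ for the features at time $t$, and set

$$
f_t=\Phi_t\beta_t,\qquad L_t=\mathcal L(f_t),\qquad R_t=\|f_t-f^*\|^2 .
$$

Fix $\gamma\in(0,1)$ and $\kappa\ge1$. The quantities $P_t$, $B_t$ and $\mathcal N_t$ refer to $\Phi_t$ at the threshold $\delta=\kappa/t$. The running average of a function $X$ of time is

$$
\mathsf A_T[X]=\gamma T^{-\gamma}\int_0^Tt^{\gamma-1}X_t\,dt .
$$

It preserves polynomial rates: $\mathsf A_T[t^{-\chi}]=\frac{\gamma}{\gamma-\chi}T^{-\chi}$ for $\chi<\gamma$. Constants denoted by $C$, or hidden in $\lesssim$, depend only on $(\gamma,\kappa)$. Constants in $O(\cdot)$ and $\asymp$ may depend on the model.

## 2 Arbitrary Adaptive Feature Models

We only need that the coefficient follows its gradient and that the motion of the features does not increase the loss.

**Assumption 1.** The path $\beta_t$ is locally absolutely continuous, $\beta_0=0$, and

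$$
\dot\beta_t=\Phi_t^*(z-f_t)\ \text{ for a.e. }t,
\qquad
L_t+\int_0^t\|\dot\beta_s\|^2ds\ \text{ is non-increasing.}
$$

The noise $\xi$ is a linear functional on a space containing $f^*$ and the ranges of the $\Phi_t$. Each functional $\Phi_t^*\xi=\langle\xi,\Phi_t\,\cdot\,\rangle$ is bounded. All quantities are measurable in $t$, and $R_t$ is locally bounded.

By the chain rule, the displayed conditions hold for (1). They also hold for Riemannian gradients in $\theta$ and for any learning rate schedule for $\theta$.

We call $(\gamma,\kappa)$ *admissible* if

$$
\gamma\Big(\frac1\kappa+\frac1{4(1-\gamma)}\Big)<2. \tag{2}
$$

Every $\gamma<8/9$ is admissible for large $\kappa$, and every $\gamma\le0.82$ is admissible for $\kappa=1$.

### 2.1 Population Dynamics

Without noise, the FEM at threshold $\kappa/t$ is $B_t$.

**Theorem 2.1 (Population Dynamics).** *Let Assumption 1 hold with $\xi=0$.*

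*(i) For $\gamma=1/2$, $\kappa=1$ and all $0<s\le T$,*

$$
\tfrac14\,\mathsf A_T[R]\ \le\ \mathsf A_T[B]\ \le\ 9\,\mathsf A_T[R],
\qquad B_T\le8\,\mathsf A_s[B].
$$

*The same inequalities hold for every admissible pair, with constants depending only on that pair.*

*(ii) For each $\chi\in(0,8/9)$ there is $\kappa_0(\chi)$ such that, for every $\kappa\ge\kappa_0(\chi)$,*

$$
R_t=O(t^{-\chi})\quad\Longleftrightarrow\quad B_t=O(t^{-\chi}).
$$

*One can take $\kappa_0=1$ when $\chi\le4/5$.*

The exponent $8/9$ cannot be improved.

**Theorem 2.2 (Critical Exponent).** *For every $\chi\in(8/9,1)$ there is a smooth family $(\Phi_\theta)_{\theta\in\mathbb R}$ of $2\times2$ matrices, a target and an initialization such that the population flow (1) satisfies*

$$
R_t\asymp t^{-\chi},\qquad\text{while}\qquad B_t=0\ \text{ for every fixed }\kappa\text{ and all large }t .
$$

*Moreover, $f^*$ is the leading eigenvector of $K_t$ for all large $t$.*

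**When feature learning helps.** Frozen features also satisfy Assumption 1. Compare a trained model with its frozen version, using $\gamma=1/2$ and $\kappa=1$. The ratio of their averaged risks equals the ratio of their averaged FEMs, up to a factor of $36$. Thus feature learning gives a large gain exactly when it gives a large reduction of the averaged FEM.

**Beyond the critical exponent.** In Theorem 2.2 the kernel is perfectly aligned with the target. However, the feature map keeps rotating in coefficient space, and the kernel does not record this rotation. The coefficient follows an asymptotically logarithmic spiral and keeps a component on a weak, irrelevant feature. Theorem 2.1 shows that no such mechanism can sustain an exponent below $8/9$.

### 2.2 Sequence Model

With noise, the difference between the excess test loss $R_t/2$ and the excess training loss $L_t$ is $g_t=\langle\xi,f_t-f^*\rangle$. We measure generalization by the risk plus this gap:

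$$
G_t=R_t+|g_t| .
$$

The features now depend on $\xi$, so the variance term must record the noise that they capture. With $(\lambda_j,e_j)$ the eigenpairs of $K_t$, define

$$
Q_t=\sum_j\min\Big(1,\frac{t\lambda_j}{\kappa}\Big)\langle\xi,e_j\rangle^2,
\qquad
\widehat V_t=Q_t+|\langle\xi,P_t^\perp f^*\rangle|,
\qquad
\widehat{\mathcal E}_t=B_t+\widehat V_t .
$$

We call $\widehat{\mathcal E}_t$ the *realized FEM*. For deterministic features in the sequence model,

$$
\epsilon^2\mathcal N_t\le\mathbb E\widehat V_t\le\epsilon^2\mathcal N_t+\epsilon\sqrt{B_t}.
$$

**Theorem 2.3 (Main Theorem).** *Let Assumption 1 hold and let $(\gamma,\kappa)$ be admissible. For every target, every realization of the noise and every $T>0$,*

$$
C^{-1}\,\mathsf A_{T/2}[G]\ \le\ \mathsf A_T[\widehat{\mathcal E}]\ \le\ C\,\mathsf A_{2T}[G]. \tag{3}
$$

*Moreover, for every $0<s\le T$,*

$$
G_T+B_T\ \le\ C\big(\mathsf A_s[\widehat{\mathcal E}]+\mathsf A_T[\widehat V]+\widehat V_T\big). \tag{4}
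$$

The constant does not depend on the architecture, the dimension, the sample size or the speed of the features. By (4), once the averaged realized FEM has reached some level, the bias term and the risk stay below a multiple of that level until the variance term exceeds it.

The same argument describes the trained function itself.

**Proposition 2.4.** *Let Assumption 1 hold, and let $f_t^{\rm KRR}=K_t\big(K_t+\frac{1-\gamma}t\big)^{-1}z$ be ridge regression with the current kernel. For every $\gamma\in(0,1)$,*

$$
\mathsf A_T\big[\|f-f^{\rm KRR}\|^2\big]\le\frac{\gamma}{4(1-\gamma)}\big(\mathsf A_T[L]-L_T\big).
$$

Neither the averaging nor the realized variance can be dropped in general.

**Proposition 2.5.**

*(i) There is a smooth model whose population flow has $B_t=0$ and $\mathcal E^*\le2\epsilon^2$ at one time, but $B_t\ge1$ and $\mathcal E^*\ge1$ at all large times.*

*(ii) There is a smooth model in the sequence model on $\mathbb R^M$ with $\mathcal E(\delta,\epsilon^2;\Phi_t,f^*)\le\epsilon^2$ for all $t$ and $\delta$, but $R_t\to\|\xi\|^2$ almost surely.*

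**Proof Idea.** Put $a=1-\gamma$. A weighted Hardy identity shows that $\dot\beta_t-a\beta_t/t$ is on average no larger than $\dot\beta_t$. The first vector is the negative gradient of the ridge objective with penalty $a/t$. The second is controlled by the decrease of the loss. Hence the coefficient nearly solves the current ridge problem, and we never differentiate the features. In the population dynamics, the averaged squared distance to the ridge solution is at most $\gamma/(8(1-\gamma))$ times the averaged risk. This factor is less than one exactly when $\gamma<8/9$.

**Comparison with the Literature.** Huang et al. (2025) prove that training can reduce the related effective span dimension when the eigenbasis is fixed. They leave a general theorem for evolving eigenfunctions open. Comparisons between early stopping and ridge regression are known for fixed features and for convex objectives (Ali et al., 2019; Paik et al., 2025).

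Long (2021) studies the kernel after training experimentally. Atanasov et al. (2022) derive its equivalence with the trained network when the kernel aligns before the loss decreases. Lyu and Li (2020) deduce approximate optimality conditions from the dynamics of homogeneous classifiers as $t\to\infty$, an idea related to ours. Kharel et al. (2026) and Li and Xu (2026) give upper bounds on generalization through learned spectra. To our knowledge, a two-sided law at finite times for arbitrary parameterizations is new, as is its critical exponent.

## 3 Connecting the Law to Neural Networks

Throughout this section, $(\gamma,\kappa)$ is admissible.

### 3.1 Deep ReLU Networks

Consider $f(x)=W_D\sigma(W_{D-1}\cdots\sigma(W_1x))$, where $\sigma$ is the ReLU. Train all layers by gradient flow on the empirical loss, with gradients given by backpropagation. Allow any initialization. Start the clock at $t=1$, so that the integral defining $\mathsf A_T$ runs over $[1,T]$.

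Let $\widehat{\mathcal E}^{(l)}$ be the realized FEM of the tangent features $\partial f/\partial W_l$ of layer $l$.

**Corollary 3.1.** *For every layer $l$ and every $T\ge2$, with $\iota_l=T^{-\gamma}(G_1+\|W_l(1)\|_F^2)$,*

$$
\mathsf A_{T/2}[G]\lesssim\mathsf A_T[\widehat{\mathcal E}^{(l)}]+\iota_l,
\qquad
\mathsf A_T[\widehat{\mathcal E}^{(l)}]\lesssim\mathsf A_{2T}[G]+\iota_l .
$$

Once the initialization terms are negligible, all layers therefore have tangent features of comparable quality. The constants do not depend on depth or width.

### 3.2 Two-Layer Networks

For two-layer networks, the realized variance can be replaced by the effective dimension. Let $\varphi$ be a $1$-Lipschitz map from the unit ball of $\mathbb R^p$ into $H$, and consider

$$
\Phi\beta=\sum_{j=1}^m\beta_j\,\rho_j\,\varphi(\omega_j),
\qquad \rho_j\in\mathbb R,\quad\|\omega_j\|\le1. \tag{5}
$$

If $x\in\mathbb R^p$ and $\mathbb E_\mu xx^\top\preceq I$, the standard network $\sum_j\beta_j\sigma(\langle w_j,x\rangle)$ has this form with $\rho_j=\|w_j\|$.

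**Theorem 3.2.** *Consider the sequence model and let $\zeta\in(0,1/2)$. With probability at least $1-\zeta$, the following holds for every width $m$, every path of features (5) satisfying Assumption 1, and every $T>0$:*

$$
G_T+\mathcal E(\kappa/T,\epsilon^2;\Phi_T,f^*)
\lesssim
\inf_{s\le T}\mathsf A_s[B]
+\epsilon^2\Big(p\,\ell_T\big(1+\sup_{t\le T}\mathcal N_t\big)+\log\frac1\zeta\Big),
$$

*where $\ell_T=\log(2+T\sup_{t\le T}\|\rho(t)\|_2^2)$.*

The neurons may move arbitrarily far. Learning them from the same data costs a factor $p\,\ell_T$ in the variance term and only a constant in the bias term.

### 3.3 Random Features with Trainable Weights

Let $\varphi_1,\dots,\varphi_M\in H$ be arbitrary fixed functions, such as a realized set of random features. Consider (1) with

$$
\Phi_\theta\beta=\sum_{j=1}^M\beta_j\theta_j\varphi_j \tag{6}
$$

and deterministic $\theta(0)$. For orthonormal $\varphi_j$ this is the diagonal model of Li and Lin (2025). In general, the eigenfunctions of the kernel also evolve. Here we obtain both directions of the law without the realized variance.

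**Theorem 3.3.** *In the sequence model, put $\mathcal E_t^\sharp=B_t+\epsilon^2\mathcal N_t$. For the model (6) and every $T>0$,*

$$
\mathbb E\,\mathsf A_T[\mathcal E^\sharp]\lesssim\mathbb E\,\mathsf A_{2T}[G],
\qquad
\mathbb E\,\mathsf A_{T/2}[G]\lesssim\log(2M)\big(\mathbb E\,\mathsf A_T[\mathcal E^\sharp]+\epsilon^2\big).
$$

Since $\mathcal E^*\le\mathcal E\le\mathcal E^\sharp$, the first inequality bounds the original FEM, with a constant independent of $M$.

## 4 Conclusion

The link between feature quality and generalization follows from two properties of training: the coefficient follows its gradient, and the features do not increase the loss. It therefore holds for every architecture, up to the sharp exponent $8/9$.

**Future Directions.** The law does not say that a given architecture finds good features. It reduces the study of the risk to that question. It also does not recover faster rates in special models, such as exponential convergence in the single-index model. We leave open the endpoint $\chi=8/9$, out-of-sample versions for the empirical loss, and the first inequality of Theorem 3.3 for standard two-layer networks.

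## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani (2019). A continuous-time view of early stopping for least squares regression. *AISTATS*.
- A. Atanasov, B. Bordelon and C. Pehlevan (2022). Neural networks as kernel learners: the silent alignment effect. *ICLR*.
- J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang (2022). High-dimensional asymptotics of feature learning. *NeurIPS*.
- A. Bietti, J. Bruna and L. Pillaud-Vivien (2023). On learning Gaussian multi-index models with gradient flow. Preprint.
- A. Brown, P. R. Halmos and A. L. Shields (1965). Cesàro operators. *Acta Sci. Math. (Szeged)* 26.
- M. Dereziński, R. Khanna and M. W. Mahoney (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*.
- D. Huang, Z. Li, Y. Li and Q. Lin (2025). Alignment-sensitive minimax rates for spectral algorithms with learned kernels. arXiv:2509.20294.
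- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel. *NeurIPS*.
- A. Kharel, I. Kuzborskij, P. Rebeschini and Y. Abbasi-Yadkori (2026). Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799.
- S. Li and Y. Xu (2026). Pointwise generalization in deep neural networks. arXiv:2605.18598.
- Y. Li and Q. Lin (2025). Supporting evidence for the adaptive feature program across diverse models. arXiv:2511.09425.
- P. M. Long (2021). Properties of the after kernel. Preprint.
- K. Lyu and J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani (2025). Basic inequalities for first-order optimization algorithms with applications to statistical risk analysis. arXiv:2512.24999.
- C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
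- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- Y. Yao, L. Rosasco and A. Caponnetto (2007). On early stopping in gradient descent learning. *Constr. Approx.* 26.
- H. Zhang, J. Lai, Y. Li, Q. Lin and J. S. Liu (2024). Towards a statistical understanding of neural networks: beyond the neural tangent kernel theories. Preprint.

## Appendix

**Additional Notations.** Put $a=1-\gamma$ and $h_t=f_t-f^*$, and define

$$
m_t=\frac{\|\beta_t\|^2}t,\qquad
d_t=t\|\dot\beta_t\|^2,\qquad
w_t=\dot\beta_t-\frac at\beta_t,\qquad
r_t=t\|w_t\|^2 .
$$

When $T$ is fixed, we write $\bar X=\mathsf A_T[X]$ and $\Delta=\bar L-L_T$. Note that $\mathsf A_T[X]=\int_0^1X_{Tu^{1/\gamma}}\,du$. Since $L$ is non-increasing, $\Delta\ge0$ and $\mathsf A_T[L]$ is non-increasing in $T$.

## A Proof for Arbitrary Adaptive Feature Models

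### A.1 The coefficient dynamics

Identity (8) below is a weighted form of the classical isometry behind Hardy's inequality; see Brown et al. (1965).

**Lemma A.1.** *We have*

$$
\bar d\le\gamma\Delta,\qquad \bar r+a\gamma m_T\le\gamma\Delta,\qquad \bar m\le4\gamma\Delta/a^2 .
$$

*Proof.* By Fubini's theorem and Assumption 1,

$$
\bar d=\gamma T^{-\gamma}\int_0^Tt^\gamma\|\dot\beta_t\|^2dt
=\gamma\,\mathsf A_T\Big[\int_t^T\|\dot\beta_s\|^2ds\Big]\le\gamma\Delta. \tag{7}
$$

By Cauchy–Schwarz, $m_t\le\int_0^t\|\dot\beta_s\|^2ds$. Hence $m$ is bounded on $(0,T]$, and $t^{-a}\|\beta_t\|^2\to0$ as $t\to0$. Expanding the square gives

$$
t^{-a}r_t=t^{-a}d_t-a\,\frac{d}{dt}\big(t^{-a}\|\beta_t\|^2\big).
$$

Integrating, we obtain

$$
\bar r+a\gamma m_T=\bar d. \tag{8}
$$

The last claim follows from $a^2m_t=t\|\dot\beta_t-w_t\|^2\le2d_t+2r_t$. ∎

*Proof of Proposition 2.4.* We have $w_t=\Phi_t^*z-(\Phi_t^*\Phi_t+a/t)\beta_t$, so

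$$
f_t-f_t^{\rm KRR}=-\Phi_t(\Phi_t^*\Phi_t+a/t)^{-1}w_t .
$$

Since $\lambda/(\lambda+a/t)^2\le t/(4a)$ for all $\lambda\ge0$,

$$
\|f_t-f_t^{\rm KRR}\|^2\le r_t/(4a). \tag{9}
$$

Now apply Lemma A.1. ∎

### A.2 Estimates at a fixed time

**Lemma A.2.** *Omit the index $t$. Statements (a)–(c) hold for almost every $t$, and (d)–(e) hold for every $t>0$.*

- *(a)* $\|Ph\|\le\sqrt{d/\kappa}+\sqrt Q$.
- *(b)* $\|P^\perp h\|\le\sqrt{r/(4a)}+\sqrt B+\sqrt{\kappa Q/a}$.
- *(c)* $Q\le2R+2d/\kappa$.
- *(d)* $\sqrt B\le\sqrt R+\sqrt{\kappa m}$.
- *(e)* $|g+\langle\xi,P^\perp f^*\rangle|\le\sqrt{Q(R+\kappa m)}$.

*Proof.* Let $\delta=\kappa/t$, and take the singular value decomposition $\Phi=\sum_j\sqrt{\lambda_j}\,e_j\otimes v_j$. Write $\xi_j=\langle\xi,e_j\rangle$ and $h_j=\langle h,e_j\rangle$. The equation for $\beta$ gives

$$
d/\kappa=\sum_j(\lambda_j/\delta)(\xi_j-h_j)^2 .
$$

Restricting to $\lambda_j\ge\delta$ and using the triangle inequality proves (a). The bound $\xi_j^2\le2h_j^2+2(\xi_j-h_j)^2$ proves (c).

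For (b), let $S=K(K+a/t)^{-1}$ and write

$$
h=(f-f^{\rm KRR})-(I-S)f^*+S\xi .
$$

The first term is bounded by (9). For the second, $\|P^\perp(I-S)f^*\|^2\le B$. For the third,

$$
\|S\xi\|^2\le\sum_j\min(1,t\lambda_j/a)\,\xi_j^2\le\kappa Q/a .
$$

Statement (d) follows from $P^\perp f^*=P^\perp\Phi\beta-P^\perp h$ and $\|P^\perp\Phi\|^2\le\delta$.

Finally, $h+P^\perp f^*=Ph+P^\perp\Phi\beta$. Hence

$$
g+\langle\xi,P^\perp f^*\rangle
=\sum_{\lambda_j\ge\delta}\xi_jh_j
+\sum_{\lambda_j<\delta}\sqrt{\lambda_j/\delta}\;\xi_j\cdot\sqrt\delta\,\langle\beta,v_j\rangle ,
$$

and Cauchy–Schwarz gives (e). ∎

### A.3 Proof of Theorem 2.3

We prove the left inequality in (3), and (4), with $\widehat V$ replaced by any function $N$ satisfying

$$
Q_t\le N_t,\qquad |g_t|\le N_t+\sqrt{N_t(R_t+\kappa m_t)}. \tag{10}
$$

By Lemma A.2(e), $N=\widehat V$ is one such function. Put

$$
\Pi=\bar R+R_T+\bar m+m_T,\qquad
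\Gamma=\overline{|g|}+|g_T|,\qquad
N^*=\bar N+N_T .
$$

The quantity $\Pi$ is finite. Lemma A.1, (10) and Cauchy–Schwarz give

$$
\Pi\lesssim\bar R+R_T+\Delta,\qquad \Gamma\lesssim N^*+\sqrt{N^*\Pi}. \tag{11}
$$

**The FEM bounds the error.** By Lemma A.2(a) and (b), for any $\varsigma>0$,

$$
R\le(1+\varsigma)\Big(\frac d\kappa+\frac r{4a}\Big)+C_\varsigma(B+Q).
$$

Average this inequality and apply Lemma A.1. By (2), we can choose $\varsigma$ so that, for some $c_1<1$,

$$
\bar R\le2c_1\Delta+C(\bar B+\bar Q). \tag{12}
$$

Since $R=2L+2g$, we also have $2\Delta+R_T\le\bar R+2\Gamma$. Combining this with (12) gives

$$
2(1-c_1)\Delta+R_T\le C(\bar B+\bar Q)+2\Gamma .
$$

By (11) and (12), $\Pi+\Gamma\lesssim\bar B+N^*+\sqrt{N^*\Pi}$. Young's inequality absorbs the last term, so

$$
\mathsf A_T[G]\le\Pi+\Gamma\lesssim\mathsf A_T[B+N]+N_T. \tag{13}
$$

**The error bounds the FEM.** Lemma A.2(c)–(e) give $\widehat{\mathcal E}\lesssim G+d+m$. Lemma A.1 gives $\bar d+\bar m\lesssim\Delta$, and $\Delta\le\bar G+G_T$ because $|L|\le G$. Therefore

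$$
\mathsf A_T[\widehat{\mathcal E}]\lesssim\mathsf A_T[G]+G_T. \tag{14}
$$

**Removing the endpoints.** For $X\ge0$ and $T'\in[T,2T]$,

$$
\mathsf A_T[X]\le2\,\mathsf A_{T'}[X]\le4\,\mathsf A_{2T}[X],
\qquad
\frac1T\int_T^{2T}X_t\,dt\le\frac2\gamma\,\mathsf A_{2T}[X].
$$

Apply (13) and (14) at time $T'$, and average over $T'\in[T,2T]$. This yields

$$
\mathsf A_T[G]\lesssim\mathsf A_{2T}[B+N],\qquad
\mathsf A_T[\widehat{\mathcal E}]\lesssim\mathsf A_{2T}[G], \tag{15}
$$

which proves (3).

**Monotonicity.** Using $R=2L+2g$ and $L_T\le\bar L$,

$$
\bar R+R_T+\Delta=3\bar L+L_T+2\bar g+2g_T\le4\bar L+2\Gamma .
$$

For $s\le T$, the monotonicity of $L$ and (15) give

$$
\bar L\le\mathsf A_{s/2}[L]\le\mathsf A_{s/2}[G]\lesssim\mathsf A_s[B+N].
$$

By (11) and Young's inequality, $\Pi+\Gamma\lesssim\mathsf A_s[B+N]+N^*$. Lemma A.2(d) gives $G_T+B_T\lesssim\Pi+\Gamma$, which proves (4). ∎

### A.4 Proof of Theorem 2.1

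Now $Q=g=0$, the risk $R=2L$ is non-increasing, and $2\Delta=\bar R-R_T$. For an admissible pair, (13) with $N=0$ and (14) give $\bar R\lesssim\bar B\lesssim\bar R$. Furthermore,

$$
B_T\lesssim R_T+m_T\lesssim\mathsf A_T[R]\le\mathsf A_s[R]\lesssim\mathsf A_s[B]. \tag{16}
$$

For $\gamma=1/2$ and $\kappa=1$, Lemma A.1 gives

$$
\bar d,\ \bar r\le\bar R/4,\qquad \bar m\le4\bar R,\qquad m_T\le\bar R-R_T .
$$

By Lemma A.2(a), the average of $\|P^\perp h\|^2$ is at least $3\bar R/4$. Lemma A.2(b) and Minkowski's inequality then give

$$
\sqrt{\bar B}\ge\big(\sqrt{3/4}-\sqrt{1/8}\big)\sqrt{\bar R}\ge\tfrac12\sqrt{\bar R}.
$$

Lemma A.2(d) gives $\sqrt{\bar B}\le3\sqrt{\bar R}$, and also

$$
B_T\le2(R_T+m_T)\le2\,\mathsf A_T[R]\le2\,\mathsf A_s[R]\le8\,\mathsf A_s[B].
$$

This proves (i).

For (ii), choose $\gamma\in(\chi,8/9)$ and then $\kappa_0$ satisfying (2). If $\chi\le4/5$, take $\gamma=0.82$ and $\kappa_0=1$. Both $B$ and $R$ are bounded by $\|f^*\|^2$. If either is $O(t^{-\chi})$, its running average is therefore $O(T^{-\chi})$. The claim follows from $R_T\le\bar R\lesssim\bar B$ and from (16). ∎

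## B Proof for the Counterexamples

### B.1 Proof of Theorem 2.2

We first construct a path of features, and then realize it as a gradient flow. Let $H=\mathbb R^2$ with standard basis $e_1,e_2$, and let $f^*=e_1$. Choose $\eta_*>0$ so that $\alpha=8(1+\eta_*)$ satisfies $\alpha/(1+\alpha)=\chi$.

**The initial phase.** We begin with the scalar model $\Phi_\theta\beta=\theta\beta_1e_1$ and $\theta(0)=1$. Along its flow, $\theta^2=1+\beta_1^2$. Thus $\beta_1^2/\theta^2$ is a smooth function of $y=\theta\beta_1$. Choose three smooth functions of $y\in[0,1]$ as follows.

- The function $\eta$ is positive on $(0,1]$. It equals $\beta_1^2/\theta^2$ for $y\le1/4$, and equals $\eta_*$ for $y\ge0.9$.
- The function $\phi$ takes values in $[0,\pi/6]$. It equals $0$ for $y\le1/4$, and equals $\pi/6$ for $y\ge1/2$.
- The function $c$ equals $0$ for $y\le1/2$ and $1$ for $y\ge0.9$, and satisfies $0\le c'<3$.

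Put $k=y(1-y)$ and $\Lambda(y)=\frac12\big[(1-y)^2+c^2k/3\big]$. Then

$$
\Lambda'(y)=-(1-y)\Big(1-\frac{cc'y}3\Big)-\frac{c^2(2y-1)}6<0\qquad\text{on }[0,1].
$$

**The path.** Given $y\in(0,1)$, $\nu>0$ and a positively oriented orthonormal frame $(p,q)$ of $\mathbb R^2$, set

$$
\beta=\sqrt\nu\,(p\cos\phi+q\sin\phi),
\qquad
\Phi=\frac{y}{\sqrt\nu\cos\phi}\,e_1p^\top+\frac{2c\sqrt{k/3}}{\sqrt\nu}\,e_2q^\top .
$$

Wherever $c\ne0$ we have $\sin\phi=1/2$. Hence $\Phi\beta=ye_1+c\sqrt{k/3}\,e_2$, and the loss is $\Lambda(y)$. The negative gradient in $\beta$ is

$$
v=\Phi^\top(f^*-\Phi\beta)=\frac k{\sqrt\nu}\Big(\frac p{\cos\phi}-\frac{2c^2}3\,q\Big),
\qquad
\langle\beta,v\rangle=k\Big(1-\frac{c^2}3\Big).
$$

Let $(y,\nu)$ solve

$$
\dot\nu=2k\Big(1-\frac{c^2}3\Big),\qquad
\dot y=\frac{(1+\eta)\|v\|^2}{|\Lambda'(y)|}. \tag{17}
$$

While $y\le1/4$, the scalar model solves (17) with $\nu=\beta_1^2$ and the standard frame. We take the continuation of that solution. It is global and satisfies $y<1$, because $\nu$ increases and $\dot y=O((1-y)^2/\nu)$. Also $y\to1$: otherwise $\nu\asymp t$ and $\dot y\asymp1/t$, which is impossible.

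The first equation in (17) says that $\dot\beta$ and $v$ have the same radial component. We choose the angular velocity of the frame so that their tangential components agree as well. This choice is smooth for $t>0$ and vanishes in the initial phase. We now have

$$
\dot\beta=v,\qquad \dot L=-(1+\eta)\|v\|^2. \tag{18}
$$

**The rate.** Put $x=1-y$. For $y\ge0.9$,

$$
\dot\nu=\frac{4k}3,\qquad \|v\|^2=\frac{16k^2}{9\nu},\qquad |\Lambda'|=\frac{1+4x}6 .
$$

Consequently,

$$
\frac{d\log x}{d\log\nu}=-\alpha\,\frac{1-x}{1+4x}.
$$

This integrates to $x(1-x)^{-5}=\text{const}\cdot\nu^{-\alpha}$. Thus $\dot\nu\asymp x\asymp\nu^{-\alpha}$, which gives

$$
\nu\asymp t^{1-\chi},\qquad R_t=2\Lambda(y)\asymp x\asymp t^{-\chi}.
$$

In this range, $K_t=\frac4{3\nu}\operatorname{diag}(y^2,k)$. Its leading eigenvector is $f^*$, with eigenvalue of order $t^{\chi-1}$. This exceeds $\kappa/t$ for large $t$, so $B_t=0$.

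**Realization as a gradient flow.** Define

$$
\theta(t)=1+\int_0^t\sqrt\eta\,\|v\|\,ds .
$$

In the initial phase this is the parameter of the scalar model. Its derivative is positive for $t>0$. It tends to infinity because $\|v\|\asymp t^{-(1+\chi)/2}$.

Set $\Phi_{\theta(t)}=\Phi_t$, and use the scalar model for $\theta\le1$. This defines a smooth family on $\mathbb R$. The chain rule gives $\dot L=-\|v\|^2+\dot\theta\,\partial_\theta\mathcal L$. Comparing with (18), we find $\dot\theta\,\partial_\theta\mathcal L=-\dot\theta^2$, so $\dot\theta=-\partial_\theta\mathcal L$. The constructed path is therefore the unique solution of (1). ∎

### B.2 Proof of Proposition 2.5

(i) Take $f^*=e_1+e_2$ and

$$
\Phi_\theta\beta=\theta\beta_1e_1+\varsigma\,b(\theta)\beta_2e_2,
$$

where $b\not\equiv0$ is smooth and supported in $(1/4,1/2)$. Let $\theta_0\in(0,1/8]$.

Until $\theta$ reaches $1/4$, we have $\beta_2=0$ and $\beta_1^2=\theta^2-\theta_0^2$. Since $\dot\theta\le\theta$, this takes time at least $\log(1/(4\theta_0))$. If $\varsigma=0$, the flow then reaches $\theta=0.6$ in bounded time, with $\beta_1>0$ and $\theta\beta_1<1$. By continuous dependence, the same holds for a fixed small $\varsigma>0$, uniformly in $\theta_0$. From then on the flow is that of the scalar model, and $\theta$ keeps increasing.

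Fix a point where $b\ne0$. When $\theta$ passes it, both eigenvalues are bounded below independently of $\theta_0$. For small $\theta_0$ they exceed $\kappa/t$, so $B_t=0$ and $\mathcal E^*\le2\epsilon^2$. Once $\theta>1/2$, the vector $e_2$ is orthogonal to all features, so the bias term is at least $1$ at every threshold.

(ii) Take $f^*=0$ and $\Phi_\theta\beta=\beta\theta$, with $\beta\in\mathbb R$, $\theta\in\mathbb R^M$ and $\theta_0\ne0$. The kernel has rank one, so $\mathcal E\le\epsilon^2$.

Almost surely $\langle\theta_0,z\rangle\ne0$, so the loss falls strictly below its value at $f=0$. Hence $\|f_t\|$ is bounded away from zero for $t\ge1$. Since $\|\theta\|^2-\beta^2$ is conserved, $\beta^2$ is bounded away from zero too. The equation $\dot f=(\theta\theta^\top+\beta^2I)(z-f)$ then gives $f_t\to z=\xi$. ∎

## C Proof for Neural Networks

### C.1 Proof of Corollary 3.1

Let $\Phi_t$ be the backpropagation Jacobian with respect to $W_l$, and let $\beta=W_l$. Since $\sigma(u)=\sigma'(u)u$, we have $f_t=\Phi_t\beta_t$.

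An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds almost everywhere, whatever value is used for $\sigma'(0)$. It gives $\dot L=-\sum_i\|\dot W_i\|_F^2$. Thus Assumption 1 holds on $[1,\infty)$, except for the initial value of $\beta$.

Integrating from $1$ adds boundary terms to (7) and (8):

$$
\bar d\le\gamma(\bar L-L_T+T^{-\gamma}L_1),
\qquad
\bar r+a\gamma m_T=\bar d+a\gamma T^{-\gamma}m_1 .
$$

Hence Lemma A.1 holds with

$$
\Delta=\bar L-L_T+T^{-\gamma}(L_1+m_1)\ge0 .
$$

The added term is at most $\iota_l$. The proofs of (13)–(15) now apply, with $C\iota_l$ added to each right-hand side. ∎

### C.2 Bounding the captured noise

For a feature map with finitely many columns, define

$$
\Theta(\delta)=\sup_{b,\ c\in\mathbb R}\frac{\langle\xi,\Phi b+cf^*\rangle^2}{\|\Phi b+cf^*\|^2+\delta\|b\|^2},
$$

with $0/0=0$. If we impose $c=0$, the supremum equals $\langle\xi,S\xi\rangle$, where $S=K(K+\delta)^{-1}$.

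Let $\Theta_t$ be the value for $\Phi_t$ at $\delta=\kappa/t$. Since $\min(1,\lambda/\delta)\le2\lambda/(\lambda+\delta)$, we have $Q_t\le2\Theta_t$. Taking $b=\beta_t$ and $c=-1$ gives $g_t^2\le\Theta_t(R_t+\kappa m_t)$. Thus $N=2\Theta$ satisfies (10).

**Lemma C.1.** *Fix $M$ vectors in $H$. In the sequence model, there is a random variable $Z\ge0$ with $\mathbb Ee^{Z/4}\le e$ and the following property. For every $\delta>0$ and every $\Phi$ whose columns are multiples of these vectors,*

$$
\Theta(\delta)\le\epsilon^2\big[4\log(2M+2)\,(\mathcal N(\delta)+1)+Z\big].
$$

*Proof.* Add $f^*$ to the $M$ vectors. For a subset $A$, let $P_A$ project onto its span, and set

$$
Z=\max_A\big\{\epsilon^{-2}\|P_A\xi\|^2-4|A|\log(2M+2)\big\}.
$$

The chi-square moment generating function gives

$$
\mathbb Ee^{Z/4}\le\sum_k\binom{M+1}k2^{k/2}(2M+2)^{-k}\le e .
$$

We next use an identity for determinantal sampling (Dereziński et al., 2020). For a set $A$ of columns, let

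$$
\pi(A)=\frac{\delta^{-|A|}\det\operatorname{Gram}(A)}{\det(I+K/\delta)} .
$$

These weights sum to one, and $S=\sum_A\pi(A)P_A$. To verify this, fix $y\in H$ and expand $\det(I+K/\delta+s\,y\otimes y)$ in principal minors of the Gram matrix. Comparing coefficients of $s$ gives

$$
\sum_A\delta^{-|A|}\det\operatorname{Gram}(A)\,\|P_A^\perp y\|^2
=\det(I+K/\delta)\,\langle y,(I-S)y\rangle ,
$$

which is the identity. Only linearly independent sets have positive weight, so $\sum_A\pi(A)|A|=\operatorname{tr}S$. It follows that

$$
\langle\xi,S\xi\rangle\le\epsilon^2\big[4\log(2M+2)\operatorname{tr}S+Z\big].
$$

Apply this after appending the column $\lambda f^*$ to $\Phi$. By interlacing, the new trace is at most $\mathcal N(\delta)+1$. Letting $\lambda\to\infty$ proves the lemma. ∎

### C.3 Proof of Theorem 3.2

We use Dudley's bound (Vershynin, 2018, Section 8.1). Let $\mathcal T\subset H$ contain $0$, lie in the ball of radius $r$, and have covering numbers $\mathsf N(v)$. Then, with probability at least $1-2e^{-u^2}$,

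$$
\sup_{y\in\mathcal T}|\langle\xi,y\rangle|
\lesssim\epsilon\Big(\int_0^{2r}\sqrt{\log\mathsf N(v)}\,dv+ru\Big).
$$

In particular, $\omega\mapsto\langle\xi,\varphi(\omega)\rangle$ has a continuous version, which we use.

For each $k\ge1$, take a $2^{-k}$-net of the unit ball with at most $(3\cdot2^k)^p$ points. Let $Z_k$ be the variable of Lemma C.1 for its image under $\varphi$. Put

$$
\Omega_k=\sup_{\|\omega-\omega'\|\le2^{-k}}|\langle\xi,\varphi(\omega)-\varphi(\omega')\rangle| .
$$

The set of these differences has radius at most $2^{-k}$ and covering numbers at most $(6/v)^{2p}$ for $v\le1$. Apply Markov's inequality to $Z_k$ and Dudley's bound to $\Omega_k$, each with failure probability $\zeta e^{-k}/2$. With probability at least $1-\zeta$, for all $k$,

$$
Z_k\lesssim k+\log(1/\zeta),\qquad
\Omega_k^2\lesssim\epsilon^24^{-k}\big(pk+\log(1/\zeta)\big). \tag{19}
$$

Work on this event, and fix $\Phi$ of the form (5) and $\delta>0$. Choose the least $k\ge1$ with $4^{-k}\|\rho\|^2\le\delta$. Let $\tilde\Phi$ be obtained by moving each $\omega_j$ to the net. Then

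$$
\|\Phi-\tilde\Phi\|_{\rm HS}^2\le\delta,\qquad
|\langle\xi,(\Phi-\tilde\Phi)b\rangle|\le\Omega_k\|\rho\|\|b\| .
$$

The first bound gives

$$
\|\tilde\Phi b+cf^*\|^2+\delta\|b\|^2\le3\big(\|\Phi b+cf^*\|^2+\delta\|b\|^2\big).
$$

Hence $\Theta\le6\tilde\Theta+2\Omega_k^2\|\rho\|^2/\delta$, where a tilde refers to $\tilde\Phi$.

The effective dimension is the minimum of $\operatorname{rank}P+\|P^\perp\Phi\|_{\rm HS}^2/\delta$ over orthogonal projections $P$. Therefore $\tilde{\mathcal N}\le2\mathcal N+2$. Lemma C.1 and (19) now give

$$
\Theta(\delta)\lesssim\epsilon^2\Big[p\log\Big(2+\frac{\|\rho\|^2}\delta\Big)\big(1+\mathcal N(\delta)\big)+\log\frac1\zeta\Big].
$$

Apply (4) with $N=2\Theta$, and use $\mathcal E(\kappa/T,\epsilon^2;\Phi_T,f^*)\le B_T+\epsilon^2\mathcal N_T$. ∎

### C.4 Proof of Theorem 3.3

The second inequality follows from (15) with $N=2\Theta$, Lemma C.1 and $\mathbb EZ\le4$.

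For the first, (3) already bounds the bias term. We claim that, for every $T>0$,

$$
\epsilon^2\int_0^T\mathbb E\mathcal N_t\,dt\le4\int_0^T\mathbb Eg_t\,dt. \tag{20}
$$

The weight $t^{\gamma-1}\mathbf 1\{t\le T\}$ is a positive mixture of the indicators $\mathbf 1\{t\le T'\}$ with $T'\le T$. Thus (20) implies $\epsilon^2\,\mathbb E\mathsf A_T[\mathcal N]\le4\,\mathbb E\mathsf A_T[G]\le8\,\mathbb E\mathsf A_{2T}[G]$, which suffices.

To prove (20), project $z$ onto the span of the $\varphi_j$. This does not change the flow. Put $u_t=\int_0^t(z-f_s)\,ds$. As in Woodworth et al. (2020), the flow satisfies

$$
\beta_j=\theta_j(0)\sinh\langle u,\varphi_j\rangle,\qquad
\theta_j=\theta_j(0)\cosh\langle u,\varphi_j\rangle .
$$

Thus $f_t=F(u_t)$ for a smooth map $F$, and $\dot u=z-F(u)$. Its derivative along the path is

$$
A_t=DF(u_t)=\sum_j(\theta_j^2+\beta_j^2)\,\varphi_j\otimes\varphi_j\succeq K_t .
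$$

The solution is global because $\|z-f_t\|\le\|z\|$.

The Jacobian $J_t=\partial u_t/\partial z$ solves $\dot J=I-AJ$ with $J_0=0$. Let $Y$ solve $\dot Y=YA$ with $Y_T=I$. Then

$$
\frac d{dt}(YJ)=Y,\qquad \frac d{dt}(YY^\top)=2YAY^\top\succeq0 .
$$

It follows that $J_T=\int_0^TY_t\,dt$ and $\|Y_t\|\le1$.

Stein's identity (Stein, 1981) states that $\mathbb E\langle\xi,\Psi(z)\rangle=\epsilon^2\,\mathbb E\operatorname{tr}D\Psi(z)$ for every Lipschitz $C^1$ map $\Psi$. Apply it to $\Psi(z)=\int_0^Tf_t\,dt=Tz-u_T$. Since $\mathbb E\langle\xi,f^*\rangle=0$,

$$
\int_0^T\mathbb Eg_t\,dt=\epsilon^2\,\mathbb E\int_0^T\operatorname{tr}(I-Y_t)\,dt. \tag{21}
$$

On the other hand, $A_t\succeq K_t$ and $\kappa\ge1$ give

$$
\tfrac12\mathcal N_t
\le\operatorname{tr}\big[2tA_t(I+2tA_t)^{-1}\big]
=\min_X\Big\{\|I-X\|_F^2+2t\operatorname{tr}(XA_tX^\top)\Big\}.
$$

Taking $X=Y_t$ bounds the right side by $\|I-Y_t\|_F^2+t\frac d{dt}\|Y_t\|_F^2$. Integration by parts yields

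$$
\frac12\int_0^T\mathcal N_t\,dt
\le\int_0^T\big(\|I-Y_t\|_F^2+\|I\|_F^2-\|Y_t\|_F^2\big)\,dt
=2\int_0^T\operatorname{tr}(I-Y_t)\,dt .
$$

Together with (21), this proves (20). ∎
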